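# Global Convergence of Sobolev Training at the Interpolation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sobolev training asks a network to match derivatives of a target function along with its values. A two-layer network on $\mathbb R^d$ needs at least $N/(d+2)$ neurons to match $N$ arbitrary numbers of this kind. We prove that in high dimension gradient flow attains this bound, leading constant included. With the tanh activation and an explicit random initialization, $\lceil N/d\rceil+1$ neurons fit any values and any directional derivatives at generic inputs and directions. For derivatives of any fixed order in arbitrary directions, at $n\gg d$ generic inputs, $(1+o(1))N/d$ neurons suffice. For polynomially many Gaussian inputs, each with up to $d^{1-\delta}$ random directions, gradient descent converges in polynomial time with $(1+\delta)N/d$ neurons. Even without derivative data, the best earlier bound we know for the mere existence of an interpolating tanh network is about $2N/d$.

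## 1 Introduction

In many learning problems the target function can be differentiated almost as cheaply as it can be evaluated. This is the case when the target is another network, or a simulator equipped with an adjoint solver. Czarnecki et al. [9] proposed to use this information by training a network $g(\theta,\cdot)$ on the *Sobolev loss*

$$
\frac12\sum_{i=1}^n\sum_{j=0}^K\big\|D_x^jg(\theta,x_i)-D_x^jf^*(x_i)\big\|^2, \tag{1}
$$

where $f^*$ is the target and $x_1,\dots,x_n\in\mathbb R^d$ are the inputs. Often only $k$ directional derivatives are kept at each input.

The method has been effective in distillation [9], transfer learning [24] and operator learning [18]. It also multiplies the number of equations the network must satisfy. Since the purpose of distillation is to obtain a small network, one wants to know how many neurons these equations cost, and whether gradient methods need more than that.

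On the theoretical side, density of networks in Sobolev spaces goes back to Hornik [14]. Cocola and Hand [8] began the study of optimization. They gave a convergence analysis for two-layer relu networks of width proportional to $n^6k^4$, times a factor depending on the data, and suggested that the dependence on $n$ and $k$ could be reduced. Later work treats the population loss in student–teacher models [17], and generalization of random feature models by the replica method [13]. None of these works determines the width that is needed.

The sharp answer has been missing for ordinary regression as well. Convergence of gradient descent is known at width $m\gtrsim n^6$ [11] and, for smooth activations, at $md\gtrsim n^2$ [20]. Guarantees for memorization and for the tangent kernel reach $md\gtrsim n$ up to logarithmic factors [10,16]. If training is set aside, $\lceil n/d\rceil$ threshold units fit binary labels [1]. Arbitrary real labels can be fitted by $4\lceil n/d\rceil$ relu neurons [4], or by about $2n/d$ neurons with an analytic activation. The last result, due to Madden and Thrampoulidis [15], is a factor of two above the parameter count.

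In this paper we close that gap for values and derivatives together, and we do it with gradient flow. The main ingredient is a block of $q+1$ tanh neurons whose outputs cancel to order $2q+1$, about twice the order that linear algebra alone provides. Such a block behaves like a linear model with $qd+1$ free parameters. We then show that these linear models solve Hermite interpolation problems with almost no wasted parameters.

## 2 Main Result

At each input $x_i\in\mathbb R^d$ we are given $h$ linearly independent differential operators $P_{i,1},\dots,P_{i,h}$, with constant real coefficients and order at most $K$, together with labels $y_{i,j}\in\mathbb R$. We write

$$
N=nh,\qquad y=(y_{i,j})\in\mathbb R^N,\qquad \mathcal Mf=\big(P_{i,j}f(x_i)\big)_{i,j}\in\mathbb R^N .
$$

Taking all partial derivatives, suitably weighted, gives (1). The setting of [8] is that of *directional data*: $K=1$, $h=k+1$, and the operators at $x_i$ are the identity and the derivatives along the orthonormal columns of a matrix $V_i\in\mathbb R^{d\times k}$. Here $k=0$ is ordinary regression and $k=d$ is training on full gradients.

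We consider the network

$$
g(\theta,x)=\sum_{r=1}^m a_r\,\sigma(w_r^Tx+b_r),\qquad \sigma=\tanh . \tag{2}
$$

As in [8], the outer weights $a_r$ are not trained. The parameters $\theta=(w_r,b_r)_r$ follow the gradient flow

$$
\dot\theta(t)=-\nabla L(\theta(t)),\qquad L(\theta)=\tfrac12\|\mathcal Mg(\theta,\cdot)-y\|^2 . \tag{3}
$$

Norms are Euclidean for vectors and operator norms for matrices. The benchmark for the width is the following count.

**Proposition 1.** *If $m(d+2)<N$, the label vectors fitted by some network (2), with any outer weights, form a set of Lebesgue measure zero.*

Indeed, this set is the image of a smooth map from $\mathbb R^{m(d+2)}$ to $\mathbb R^N$.

The initialization $\theta_0$ depends on integers $s,q\ge1$ and a scale $\varepsilon>0$. There are $s$ blocks of $q+1$ neurons, so $m=s(q+1)$. Draw $u_1,\dots,u_s$ uniformly from the unit sphere, independently of each other and of the data. Put

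$$
A=\varepsilon^{-2q},\qquad \beta_r=\operatorname{artanh}\Big(\cos\frac{r\pi}{q+1}\Big),
$$

and give neuron $r$ of block $c$ the weights

$$
(a,w,b)=\begin{cases}\big(-A,\ \varepsilon u_c/2,\ 0\big), & r=0,\\[2pt] \big(A/(q+1),\ \varepsilon u_c,\ \beta_r\big), & 1\le r\le q.\end{cases} \tag{4}
$$

We treat three kinds of data, each with its own choice of $s$ and $q$.

**Assumption 1.** *The data are directional, with $0\le k\le d$. The inputs and frames have a joint density with respect to Lebesgue measure on the $x_i$ and the uniform measure on the $V_i$. We take $s=1$ and $q\ge N/d$.*

**Assumption 2.** *The operators $P_{i,j}$ are arbitrary and deterministic, and the inputs have a joint density. For an integer $1\le\nu\le d/(K+1)$ we take*

$$
s=(\nu+1)h,\qquad q=\lceil n/(\nu d)\rceil+3K+2 .
$$

**Assumption 3.** *The data are directional, with $x_i\sim\mathcal N(0,I_d)$ and $V_i$ uniform, all independent. For a fixed $\delta\in(0,1)$ we have $d^{1+\delta}\le n\le d^{1/\delta}$ and $0\le k\le d^{1-\delta}$. With $e_0=\lceil 3/\delta\rceil+3$ we take*

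$$
q=\lceil 8e_0/\delta\rceil,\qquad s=\Big\lfloor\frac{(1+\delta)N}{(q+1)d}\Big\rfloor .
$$

The dynamics are governed by a space of polynomials.

**Definition 1.** Let $\xi=(\ell_{c,j})$ be a family of affine functions on $\mathbb R^d$, identified with its vector of coefficients, and set

$$
F_\xi(x)=\sum_{c=1}^s\sum_{j=0}^{q-1}(u_c^Tx)^j\,\ell_{c,j}(x).
$$

Let $\mathcal S$ be the space of these polynomials and $M$ the matrix of $\xi\mapsto\mathcal MF_\xi$. Define $\lambda_*=\min_{\|v\|=1}\|M^Tv\|$.

Thus $\lambda_*>0$ exactly when every label vector is fitted by an element of $\mathcal S$.

**Proposition 2.** *Under Assumption 1 or 2, $\lambda_*>0$ almost surely. Under Assumption 3 there is $C=C(\delta)$ such that $\lambda_*\ge d^{-C}$ with probability tending to one as $d\to\infty$.*

We can now state the main results.

**Theorem 1.** *Under Assumption 1 or 2, the following holds almost surely. For every $Y>0$ there is $\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$ and all labels with $\|y\|\le Y$, the flow (3) started from (4) satisfies*

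$$
L(\theta(t))\le \exp(-t)\,L(\theta_0)\qquad\text{for all }t\ge0,
$$

*and $\theta(t)$ converges to a point of zero loss. Under Assumption 1 the width can be any integer*

$$
m\ \ge\ \frac{n(k+1)}{d}+1 .
$$

*Under Assumption 2 the width satisfies*

$$
m\ \le\ \frac Nd\Big(1+\frac1\nu+(\nu+1)(3K+4)\frac dn\Big). \tag{5}
$$

Fix $K$, let $d\to\infty$ and $n/d\to\infty$, and let $\nu$ grow slowly. Then (5) is $(1+o(1))N/d$, uniformly over the operators. By Proposition 1, this is also the smallest width at which all labels can be fitted by any method.

In Theorem 1 the outer weights can be exponentially large. At the price of an arbitrarily small fraction of extra neurons, everything becomes polynomial for random data.

**Theorem 2.** *Suppose Assumption 3 holds, so that $m\le(1+\delta)N/d$. There is $C=C(\delta)$ such that, for $\varepsilon=d^{-C}$, the following holds with probability tending to one as $d\to\infty$. For all $y\in[-1,1]^N$, gradient descent on $L$ started from (4), with step size $\varepsilon^{4q+2}$, satisfies*

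$$
L(\theta_\tau)\le(1-\varepsilon^{2q+2})^\tau L(\theta_0),\qquad \tau=0,1,2,\dots
$$

*All weights remain bounded by $d^{O_\delta(1)}$, and the loss falls below any $\alpha\in(0,1/2)$ within $d^{O_\delta(1)}\log(1/\alpha)$ steps.*

Both theorems are proved in Section 3, using Proposition 2, whose proof is in Appendix B.

### 2.1 Consequences for other activations

A small change to (4), described in Appendix A, covers two more standard activations.

**Theorem 3.** *Theorems 1 and 2 hold for the logistic function $1/(1+\exp(-z))$ with one additional neuron, and for the softplus function $\log(1+\exp z)$ with two additional neurons.*

The bound (5) is false for relu. We use the convention $\sigma'(z)=\mathbb I\{z>0\}$.

**Proposition 3.** *Suppose that the same directional derivative $\partial_v$ is among the operators at every input. If $m<n$, the label vectors fitted by a relu network of width $m$ form a set of measure zero.*

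*Proof.* We have $\partial_vg(\theta,x_i)=\sum_r\mathbb I\{w_r^Tx_i+b_r>0\}\,a_rw_r^Tv$. The vector of these $n$ numbers lies in the column space of an $n\times m$ matrix with entries in $\{0,1\}$. There are finitely many such spaces, and each is a proper subspace of $\mathbb R^n$. ∎

Directions shared by all inputs occur in practice [13,18]. With values and one shared direction, relu needs at least $n$ neurons, while gradient flow trains a softplus network with $(2+o(1))n/d$.

### 2.2 Discussion

Theorem 1 shows that a derivative of any fixed order costs the same as a function value, namely one parameter. It also shows that, to leading order, gradient flow needs no overparameterization. The case $k=0$ removes the factor of two in the memory capacity bound of [15] for the activations above.

That factor has a simple origin. To pass from a Jacobian of full rank to all labels, one wants a point of full rank where the output vanishes. The usual device is to pair each neuron with a copy of opposite sign, as in [7,10], and this halves the possible rank. Distinct tanh neurons cannot cancel identically, apart from trivial symmetries. However, it is enough for the output to be small compared with the *square* of the least singular value of the Jacobian. Before multiplication by $A$, our blocks have output of order $\varepsilon^{2q+1}$, and the least singular value is at least of order $\varepsilon^{q-1}$.

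Several ingredients have precedents. Large output scales and the resulting lazy dynamics come from [7], and Lemma 3 below is a standard argument of the kind in [7,19]. Obtaining polynomials from small weights is classical [21]. For polynomial activations, exact linear relations among powers give small border rank to forms similar to $F_\xi$ [5]. Here Gaussian quadrature supplies an approximate relation in their place.

Our results concern smooth activations and a structured initialization. They do not describe the relu network with independent Gaussian weights studied in [8]. For that network the Sobolev loss is discontinuous in the weights, and automatic differentiation misses the jumps [22]. The scale $\varepsilon_0$ in Theorem 1 depends on the data, and we have not proved polynomial bounds for full gradients or higher derivatives. Finally, the ratio $(d+2)/d$ between our bounds matters in low dimension. For $d=1$ better constructions are known [23].

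## 3 Proof of Theorems 1 and 2

Let $R(\theta)=\mathcal Mg(\theta,\cdot)-y$ be the residual and $J(\theta)$ its Jacobian, so that $\nabla L=J^TR$. We first compare $J(\theta_0)$ with $M$. We then show that training stays in a region where $J$ has full row rank.

### 3.1 Analysis near initialization

Define

$$
\rho(z)=\frac1{q+1}\sum_{r=1}^q\tanh(z+\beta_r)-\tanh(z/2).
$$

By (4), the initial network is $g(\theta_0,x)=A\sum_c\rho(\varepsilon u_c^Tx)$.

**Lemma 1.** *As $z\to0$ we have $\rho(z)=O(z^{2q+1})$. Moreover, for each $0\le j<q$ there are real numbers $\gamma_{j,r}$ such that*

$$
\phi_j(z):=\frac1{q+1}\sum_{r=1}^q\gamma_{j,r}\,\sigma'(z+\beta_r)=z^j+O(z^q).
$$

*Proof.* Put $T=\tanh z$ and $\zeta_r=\cos\frac{r\pi}{q+1}$. The addition formula gives

$$
\tanh(z+\beta_r)=\zeta_r+\frac{(1-\zeta_r^2)\,T}{1+\zeta_rT},
$$

and $\sum_r\zeta_r=0$. The Gauss–Chebyshev rule of the second kind states that

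$$
\frac1{q+1}\sum_{r=1}^q(1-\zeta_r^2)\,p(\zeta_r)=\frac1\pi\int_{-1}^1p(\zeta)\sqrt{1-\zeta^2}\,d\zeta
$$

for every polynomial $p$ of degree at most $2q-1$. Apply it to the first $2q$ terms of the geometric series for $(1+\zeta T)^{-1}$. This yields

$$
\frac1{q+1}\sum_{r=1}^q\tanh(z+\beta_r)=\frac T\pi\int_{-1}^1\frac{\sqrt{1-\zeta^2}}{1+\zeta T}\,d\zeta+O(T^{2q+1}).
$$

The main term equals $(1-\sqrt{1-T^2})/T=\tanh(z/2)$, which proves the first claim.

For the second, write

$$
\sigma'(z+\beta_r)=\frac{(1-\zeta_r^2)(1-T^2)}{(1+\zeta_rT)^2}=(1-\zeta_r^2)(1-T^2)\sum_{j\ge0}(j+1)(-\zeta_r)^jT^j .
$$

The $\zeta_r$ are distinct points of $(-1,1)$. By the Vandermonde determinant, these $q$ series span all power series modulo $T^q$; the invertible factor $1-T^2$ does not affect this. Since $T=z+O(z^3)$, they also span all power series in $z$ modulo $z^q$. ∎

Let $D\ge2$ be an upper bound for $N$, $d$, $s$, $\|y\|$, all $\|x_i\|$, and the absolute values of the coefficients of the $P_{i,j}$.

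**Lemma 2.** *There is $C=C(q,K)\ge1$ such that $Z=D^C$ satisfies $\|M\|\le Z$ and, for every $\varepsilon\le1/D$:*

*(a) $\|R(\theta_0)\|\le Z$;*

*(b) on the unit ball around $\theta_0$, the map $J$ has norm at most $AZ$ and is $AZ$-Lipschitz;*

*(c) there is a linear map $\Gamma$ with $\|\Gamma\|\le Z\varepsilon^{1-q}$ and $\|A^{-1}J(\theta_0)\Gamma-M\|\le Z\varepsilon$.*

*Proof.* All arrays involved have $D^{O(1)}$ entries, with constants depending on $q$ and $K$. It therefore suffices to bound them entrywise. The bound on $M$ is immediate.

If $\psi$ is smooth and $\psi(z)=O(z^p)$ at zero, Taylor's theorem gives

$$
\Big|\frac{d^a}{dz^a}\,\psi(\varepsilon z)\Big|\le C_{\psi,K}\,\varepsilon^pD^p\qquad(|z|\le D,\ 0\le a\le K). \tag{6}
$$

Taking $\psi=\rho$ gives $\|\mathcal Mg(\theta_0,\cdot)\|\le A\varepsilon^{2q+1}D^{O(1)}=\varepsilon D^{O(1)}$. This proves (a).

Each entry of $\mathcal Mg(\theta,\cdot)$ is a linear combination of terms

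$$
a_r\,w_r^{\alpha}\,\sigma^{(|\alpha|)}(w_r^Tx_i+b_r),\qquad |\alpha|\le K,
$$

with coefficients at most $D$ in absolute value. On the unit ball around $\theta_0$ we have $\|w_r\|\le2$. Also $|a_r|\le A$, and every derivative of $\sigma$ is bounded. Hence the first and second derivatives in $\theta$ are at most $AD^{O(1)}$, which proves (b).

For $\xi=(\ell_{c,j})$, let $\Gamma\xi$ be the parameter direction that changes the preactivation of neuron $r\ge1$ in block $c$ by the affine function

$$
\sum_{j<q}\gamma_{j,r}\,\varepsilon^{-j}\ell_{c,j},
$$

and leaves neuron $0$ unchanged. Then $\|\Gamma\|=O(\varepsilon^{1-q})$, and

$$
A^{-1}J(\theta_0)\Gamma\xi=\mathcal M\Big[\sum_{c,j}\varepsilon^{-j}\phi_j(\varepsilon u_c^Tx)\,\ell_{c,j}(x)\Big].
$$

Apply (6) to $\psi(z)=\phi_j(z)-z^j$. It shows that $\varepsilon^{-j}\phi_j(\varepsilon z)-z^j$ and its first $K$ derivatives are $O(\varepsilon^{q-j}D^q)$ for $|z|\le D$. Since $j<q$, this proves (c). ∎

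### 3.2 Proof of Global Convergence

We use the following criterion, proved in Appendix A.

**Lemma 3.** *Let $\mu,B>0$. Suppose that $J$ has norm at most $B$ and is $B$-Lipschitz on the unit ball around $\theta_0$, and that*

$$
\|J(\theta_0)^Tv\|\ge2\mu\|v\|\ \text{ for all }v,\qquad \|R(\theta_0)\|\le\frac{\mu^2}{4B}.
$$

*Then gradient flow satisfies $L(\theta(t))\le\exp(-2\mu^2t)L(\theta_0)$. Gradient descent with step size $0<\eta\le1/(4B^2)$ satisfies $L(\theta_\tau)\le(1-\eta\mu^2)^\tau L(\theta_0)$. Both trajectories have length at most one.*

Suppose that $\lambda_*>0$ and

$$
\varepsilon\le\frac{\lambda_*}{8Z^2}. \tag{7}
$$

Since $\lambda_*\le\|M\|\le Z$, we have $\varepsilon\le1/(8Z)\le1/D$, so Lemma 2 applies. For a unit vector $v$, part (c) gives

$$
Z\varepsilon^{1-q}\,\|J(\theta_0)^Tv\|\ \ge\ \|\Gamma^TJ(\theta_0)^Tv\|\ \ge\ A(\lambda_*-Z\varepsilon)\ \ge\ \frac{A\lambda_*}2 .
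$$

We may therefore take

$$
\mu=\frac{A\varepsilon^{q-1}\lambda_*}{4Z},\qquad B=AZ .
$$

Using $A=\varepsilon^{-2q}$, (7) and part (a), we obtain

$$
\frac{\mu^2}{4B}=\frac{\lambda_*^2}{64Z^3\varepsilon^2}\ \ge\ Z\ \ge\ \|R(\theta_0)\| .
$$

All hypotheses of Lemma 3 hold. Moreover, (7) gives $\mu\ge\varepsilon^{-q}\ge1$ and $\varepsilon^{4q+2}\le1/(4B^2)$. The rates in both theorems follow. The trajectories have finite length, so they converge, and their limits have zero loss.

It remains to ensure (7). Under Assumption 1 or 2, Proposition 2 gives $\lambda_*>0$. We choose $D\ge Y$ and let $\varepsilon_0$ be the right side of (7). The width is $q+1$ under Assumption 1. Under Assumption 2 it is

$$
(\nu+1)\,h\,\big(\lceil n/(\nu d)\rceil+3K+3\big),
$$

which satisfies (5). This proves Theorem 1.

Under Assumption 3, $q$ depends only on $\delta$. With probability tending to one, both $D$ and $1/\lambda_*$ are at most $d^{O_\delta(1)}$. Thus (7) holds for $\varepsilon=d^{-C}$ with $C$ large enough. The bounds on the weights and the number of steps follow from $A=\varepsilon^{-2q}$, the bound on the length, and $L(\theta_0)\le Z^2$. This proves Theorem 2. ∎

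## A Supplementary proofs for Sections 2.1 and 3.2

*Proof of Lemma 3.* The hypotheses imply $2\mu\le B$. On the ball $\mathcal B$ of radius $\mu/B\le1/2$ around $\theta_0$ we have $\|J^Tv\|\ge\mu\|v\|$, and hence $\|\nabla L\|\ge\mu\|R\|$. Both dynamics stop if $R=0$, so assume $R\ne0$.

While the flow is in $\mathcal B$,

$$
\frac d{dt}\|R\|=-\frac{\|\nabla L\|^2}{\|R\|}\le-\mu\|\dot\theta\|\le-\mu^2\|R\| .
$$

Its length is therefore at most $\|R(\theta_0)\|/\mu\le\mu/(4B)$. It never leaves $\mathcal B$, and the rate follows.

For gradient descent, note that $\|R\|\le2B$ on the unit ball, so $\nabla L$ is $3B^2$-Lipschitz there. A step from a point of $\mathcal B$ has length at most $2\eta B^2\le1/2$, so it stays in the unit ball. Writing $R_\tau=R(\theta_\tau)$, the usual descent inequality gives

$$
\|R_{\tau+1}\|^2\le\|R_\tau\|^2-\eta\|\nabla L(\theta_\tau)\|^2\le(1-\eta\mu^2)\|R_\tau\|^2 .
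$$

It also gives

$$
\|R_\tau\|-\|R_{\tau+1}\|\ge\frac{\eta\|\nabla L(\theta_\tau)\|^2}{2\|R_\tau\|}\ge\frac\mu2\|\theta_{\tau+1}-\theta_\tau\| .
$$

Summing, the length up to step $\tau+1$ is at most $2\|R_0\|/\mu\le\mu/(2B)$. By induction all iterates lie in $\mathcal B$. ∎

*Proof of Theorem 3.* The proof of Lemma 2 used only the following facts:

- The derivatives of the activation of positive order are bounded.
- The inner weights are at most $D^{O(1)}$ and the outer weights at most $AD^{O(1)}$.
- The initial output is $A\sum_c\rho(\varepsilon u_c^Tx)$ for a smooth $\rho(z)=O(z^{2q+1})$.
- The derivatives of the activation at neurons $1,\dots,q$ of a block span all power series modulo $z^q$.

For the logistic function $\operatorname{lg}$ we have $2\operatorname{lg}(2z)=1+\tanh z$. Double all of $a,w,b$ in (4). The initial output changes by a constant of size at most $sA$, which one extra neuron with $w=0$ and $b=0$ cancels. The four facts follow from Lemma 1.

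For the softplus function $\operatorname{sp}$, double $w$ and $b$ in (4), and give neuron $0$ of each block the outer weight $-2A$. At $z=\varepsilon u_c^Tx$, a block outputs $A$ times

$$
\frac1{q+1}\sum_{r=1}^q\operatorname{sp}(2z+2\beta_r)-2\operatorname{sp}(z).
$$

The derivative of this function is $\rho(z)-1/(q+1)$, so it is affine up to $O(z^{2q+2})$. The affine parts of all blocks add up to $A\ell(x)$, where $\ell$ has coefficients $O_q(s)$. Two extra neurons cancel this term, because $\ell=\operatorname{sp}(\ell)-\operatorname{sp}(-\ell)$. Finally,

$$
\operatorname{sp}'(2z+2\beta_r)=\frac{(1+\zeta_r)(1+T)}{2(1+\zeta_rT)},
$$

and the Vandermonde argument of Lemma 1 applies. ∎

## B Proof of Proposition 2

For fixed $u_1,\dots,u_s$, the minors of $M$ are polynomials in the inputs and in the coefficients of the operators. For the almost sure statements it is therefore enough to exhibit, for almost every $u_1,\dots,u_s$, one data set on which $M$ is onto. For directional data the rank depends only on the column spaces of the $V_i$. Since a Gaussian matrix has a uniformly distributed column space, we may ignore orthonormality.

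### B.1 Generic directions

Suppose Assumption 1 holds. Choose orthonormal coordinates $x=(z,x')$ with $z=u_1^Tx$. The space $\mathcal S$ contains every function

$$
F(z,x')=\langle p(z),(1,x')\rangle,
$$

where $p=(p_1,\dots,p_d)$ is a vector of polynomials of degree less than $q$. Give the inputs distinct first coordinates $z_i$.

First let $k<d$, and take all directions orthogonal to $u_1$. The conditions at $x_i$ then prescribe $\langle p(z_i),\omega\rangle$ for $\omega$ in the span $E_i$ of $(1,x_i')$ and the $k$ directions. Every subspace of dimension $k+1$ not contained in $\{\omega_1=0\}$ arises in this way. These subspaces are dense in the Grassmannian, and surjectivity is an open condition. We may therefore choose the $E_i$ freely.

Cut the first $N$ terms of the periodic sequence of coordinate vectors

$$
\mathbf e_1,\dots,\mathbf e_d,\mathbf e_1,\dots,\mathbf e_d,\dots
$$

into $n$ consecutive groups of $k+1$, and let $E_i$ be the span of group $i$. Each component $p_a$ is then prescribed at no more than $\lceil N/d\rceil\le q$ distinct points. Lagrange interpolation shows that $M$ is onto.

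Now let $k=d$. The conditions at $x_i$ prescribe $p(z_i)$ and $\langle p'(z_i),(1,x_i')\rangle$. By the same density argument we may replace $(1,x_i')$ by any nonzero vector. We choose $\mathbf e_a$ with $a\equiv i\pmod d$. Each $p_a$ now has its values prescribed at $n$ points and its derivative prescribed at no more than $\lceil n/d\rceil$ of them. Since $n+\lceil n/d\rceil=\lceil N/d\rceil\le q$, univariate Hermite interpolation applies. ∎

### B.2 Arbitrary differential operators

The space $\mathcal S$ is invariant under translations of $x$. This reduces the interpolation problem to a question about one operator at a time. We use Borel's fixed point theorem [3, Theorem 10.4]: *a connected solvable linear algebraic group over $\mathbb C$, acting algebraically on a nonempty projective variety, has a fixed point.*

**Lemma 4.** *Let $\mathcal S$ be a finite-dimensional, translation-invariant space of real polynomials, with complexification $\mathcal S_{\mathbb C}$. Let $P_1,\dots,P_h$ be linearly independent operators with constant real coefficients. Suppose that a subspace $\mathcal U\subset\mathcal S$ satisfies*

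$$
\operatorname{codim}\mathcal U<\dim P\mathcal S_{\mathbb C}
$$

*for every nonzero complex linear combination $P$ of the $P_j$. Then, for some $x\in\mathbb R^d$, the map $F\mapsto(P_jF(x))_j$ sends $\mathcal U$ onto $\mathbb R^h$.*

*Proof.* Suppose not. The $h\times h$ minors of this map vanish on $\mathbb R^d$, hence on $\mathbb C^d$. Consider the subspaces of $\mathcal S_{\mathbb C}$ of dimension $\dim\mathcal U$ on which the map fails to be onto for every $x\in\mathbb C^d$. They form a nonempty Zariski closed subset of a Grassmannian, and the translation group $\mathbb C^d$ acts on it.

By Borel's theorem one such subspace $\mathcal U'$ is translation invariant. The failure of surjectivity at $x=0$ gives a nonzero combination $P$ with $PF(0)=0$ for all $F\in\mathcal U'$. By invariance, $PF\equiv0$ for all $F\in\mathcal U'$. Hence $\dim P\mathcal S_{\mathbb C}\le\operatorname{codim}\mathcal U'=\operatorname{codim}\mathcal U$, a contradiction. ∎

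**Lemma 5.** *Under Assumption 2, almost surely, $\dim P\mathcal S_{\mathbb C}\ge N$ for every $i$ and every nonzero complex combination $P$ of $P_{i,1},\dots,P_{i,h}$.*

*Proof.* For $e\ge1$ define the $d$-dimensional space

$$
T_e(u)=\{(u^Tx)^{e-1}\,v^Tx:\ v\in\mathbb C^d\}.
$$

The space $\mathcal S_{\mathbb C}$ is graded, and its part of degree $1\le e\le q$ is $\sum_cT_e(u_c)$.

Let $Q$ be a homogeneous polynomial of degree $j<e$, and put $\kappa=e!/(e-j)!$. Then

$$
Q(\partial)(u^Tx)^e=\kappa\,Q(u)(u^Tx)^{e-j}.
$$

Differentiating with respect to $u$ along $v$ gives

$$
e\,Q(\partial)\big[(u^Tx)^{e-1}v^Tx\big]=\kappa(e-j)\,Q(u)(u^Tx)^{e-j-1}v^Tx+\kappa\,\partial_vQ(u)\,(u^Tx)^{e-j}.
$$

These identities have two consequences:

(i) If $Q(u)\ne0$, then $Q(\partial)$ maps $T_e(u)$ bijectively onto $T_{e-j}(u)$.

(ii) If $Q$ and $\nabla Q$ vanish at $u$, then $Q(\partial)$ annihilates $T_e(u)$.

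We also use that evaluation at independent uniform points of the sphere has maximal rank, almost surely, on any fixed space of homogeneous polynomials of one degree.

Since $h\le\binom{d+K}K$ and $\nu\le d/(K+1)$, we have $\nu h\le\binom{d+K}{K+1}$. The right side is the dimension of the space of forms of degree $K+1$. Thus, for every set $I$ of $\nu h$ blocks, there are forms $Q_c$ of that degree with $Q_c(u_{c'})=\mathbb I\{c=c'\}$ for $c,c'\in I$. Applying (i) and (ii) to $Q_c^2$ shows that

$$
\text{the sum }\sum_{c\in I}T_e(u_c)\text{ is direct for every }e\ge2K+3. \tag{8}
$$

Now let $Q(\partial)$ be the nonzero homogeneous part of $P$ of lowest order, and let $j\le K$ be that order. For given $i$ and $j$, the forms $Q$ that arise lie in a fixed linear space of dimension at most $h$. Almost surely, no nonzero element of any of these finitely many spaces vanishes at $h$ of the $u_c$. As $s=(\nu+1)h$, there is a set $I$ of $\nu h$ blocks on which $Q(u_c)\ne0$.

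If $F$ is homogeneous and $Q(\partial)F\ne0$, then $Q(\partial)F$ is the part of $PF$ of highest degree. Since $\mathcal S_{\mathbb C}$ is graded, it follows that $\dim P\mathcal S_{\mathbb C}\ge\dim Q(\partial)\mathcal S_{\mathbb C}$. By (i), the latter space contains $T_e(u_c)$ for all $c\in I$ and $1\le e\le q-K$. By (8), its dimension is at least

$$
\nu hd\,(q-3K-2)\ \ge\ nh=N . \qquad∎
$$

We now choose the inputs one at a time. Let $\mathcal U_i$ be the subspace of $\mathcal S$ annihilated by the functionals at $x_1,\dots,x_{i-1}$. Its codimension is at most $(i-1)h<N$. By Lemmas 4 and 5, there is a point $x_i$ at which $P_{i,1},\dots,P_{i,h}$ map $\mathcal U_i$ onto $\mathbb R^h$. We can therefore fit the labels at each input without disturbing the earlier ones, so $M$ is onto. This proves the claim under Assumption 2. ∎

### B.3 Gaussian data

Suppose Assumption 3 holds and $d$ is large. The constants $C,c_0>0$ depend only on $\delta$, and $C$ may change from line to line. We combine a leave-one-out argument with polynomial anticoncentration, a method also used in smoothed analysis [2]. We need two published estimates, in which the constants are absolute.

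- By [6, Theorem 8], a nonzero polynomial $\Psi$ of degree at most $p$ in a standard Gaussian vector satisfies

$$
\mathbb P\big(|\Psi|\le\tau^p\,\mathbb E|\Psi|\big)\le Cp\tau\qquad(\tau>0). \tag{9}
$$

- By [12], a $k\times k$ standard Gaussian matrix has least singular value at least $\tau/\sqrt k$ with probability at least $1-C\tau$.

**Step 1: a well-conditioned family in $\mathcal S$.** We have $s\le N/d\le d^{1/\delta}$. By standard Gaussian concentration, with probability tending to one,

$$
\max_{c\ne c'}|u_c^Tu_{c'}|\le d^{-1/3},\qquad \big\|[u_1,\dots,u_s]\big\|^2\le C(1+s/d).
$$

Fix such vectors. Let $\mathrm{He}_j$ denote the monic Hermite polynomials. For $\chi=(\chi_{c,e})$ with $\chi_{c,e}\in u_c^\perp$, define

$$
G_\chi(x)=\sum_{c=1}^s\sum_{e=e_0}^q\mathrm{He}_{e-1}(u_c^Tx)\,\chi_{c,e}^Tx .
$$

Then $G_\chi=F_\xi$ with $\|\xi\|\le C\|\chi\|$. It suffices to show that $\chi\mapsto\mathcal MG_\chi$ has a right inverse of norm at most $d^C$. By the choice of $s$ and $q$, the space of all $\chi$ has dimension

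$$
s(d-1)(q-e_0+1)\ge(1+\delta/2)N. \tag{10}
$$

Let $x\sim\mathcal N(0,I_d)$. Terms of $G_\chi$ with different $e$ are orthogonal. For unit vectors $u,u'$ with $\omega=u^Tu'$, and for $a\perp u$ and $b\perp u'$, Wick's formula gives

$$
\mathbb E\big[\mathrm{He}_{e-1}(u^Tx)\,a^Tx\ \mathrm{He}_{e-1}(u'^Tx)\,b^Tx\big]=(e-1)!\,\big[\omega^{e-1}a^Tb+(e-1)\omega^{e-2}(a^Tu')(b^Tu)\big].
$$

The diagonal terms of $\mathbb EG_\chi^2$ sum to at least $\|\chi\|^2$. The other terms sum, in absolute value, to at most $Cs\,d^{-(e_0-2)/3}\|\chi\|^2=o(1)\|\chi\|^2$. Since $G_\chi$ has mean zero, the Gaussian Poincaré inequality gives

$$
\mathbb E\|\nabla G_\chi\|^2\ \ge\ \mathbb EG_\chi^2\ \ge\ \tfrac12\|\chi\|^2. \tag{11}
$$

**Step 2: leaving out one input.** Fix $i$ and condition on the data at the other inputs. Let $\mathcal U$ be the space of those $\chi$ for which $G_\chi$ is annihilated by their functionals. By (10), $\dim\mathcal U\ge\delta N/2$.

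We will show that, with probability $1-o(1/n)$, the $k+1$ functionals at $x=x_i$ have a right inverse on $\mathcal U$ of norm at most $d^C$. A union bound and the sum of these $n$ right inverses then finish the proof.

Let $H(x):\mathcal U\to\mathbb R^d$ be the map

$$
\chi\mapsto\nabla G_\chi(x)=\sum_{c,e}\mathrm{He}_{e-1}(u_c^Tx)\,\chi_{c,e}+\sum_{c,e}\mathrm{He}_{e-1}'(u_c^Tx)\,(\chi_{c,e}^Tx)\,u_c ,
$$

and let $\varsigma_1\ge\dots\ge\varsigma_d$ be its singular values. With probability $1-o(1/n)$ we have $\|x\|^2\le2d$ and $\max_c|u_c^Tx|\le\log d$. On that event, Cauchy–Schwarz and the bound on $\|[u_1,\dots,u_s]\|$ give

$$
\varsigma_1^2\le C(s+d)(\log d)^{2q}. \tag{12}
$$

**Step 3: the gradient map has many large singular values.** By (11), the Frobenius norm satisfies $\mathbb E\|H\|_F^2\ge\delta N/4$. Applying (9) with a small constant $\tau$ gives $\|H\|_F^2\ge c_0N$ with probability at least $3/4$.

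Put $l=2(k+1)$, which is at most $d$. When (12) holds,

$$
l\,\varsigma_1^2\le CN\Big(\frac{k+1}d+\frac dn\Big)(\log d)^{2q}=o(N).
$$

Since $\|H\|_F^2\le l\varsigma_1^2+d\varsigma_l^2$, we obtain $\varsigma_l^2\ge c_0N/(2d)\ge1$ with probability at least $1/2$.

To improve this probability, let $\Psi(x)$ be the sum of the principal $l\times l$ minors of $H(x)H(x)^T$. It is a nonnegative polynomial of degree at most $2ql$. It is also the elementary symmetric function of degree $l$ in the $\varsigma_j^2$, so

$$
\varsigma_l^{2l}\ \le\ \Psi\ \le\ d^{\,l}\,\varsigma_1^{2k}\,\varsigma_{k+1}^{2(k+2)} .
$$

The first inequality gives $\mathbb E\Psi\ge1/2$. Apply (9) with $\tau=1/(nd^2)$. With probability $1-o(1/n)$ we get $\Psi\ge\frac12\tau^{2ql}\ge d^{-C(k+1)}$. The second inequality and (12) then give

$$
\varsigma_{k+1}\ge d^{-C}, \tag{13}
$$

with an exponent that does not depend on $k$.

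**Step 4: the right inverse.** Fix a unit vector $\chi^0\in\mathcal U$ independently of $x$. By (11) and by (9) applied to $G_{\chi^0}^2$, we have $|G_{\chi^0}(x)|\ge d^{-C}$ with probability $1-o(1/n)$. Any value label in $[-1,1]$ is therefore fitted by a multiple of $\chi^0$ of norm at most $d^C$. By (12), the gradient of this multiple also has norm at most $d^C$. If $k=0$ we are done.

Otherwise we correct the derivatives within $\mathcal U'=\{\chi\in\mathcal U:G_\chi(x)=0\}$. By interlacing and (13), the restriction of $H(x)$ to $\mathcal U'$ has $k$ singular values that are at least $d^{-C}$. Let $O\in\mathbb R^{d\times k}$ contain the corresponding left singular vectors.

Realize the frame $V_i$ through the QR factorization $X=V_iW$ of a $d\times k$ standard Gaussian matrix $X$, independent of everything above. Then $X^TO$ is a $k\times k$ standard Gaussian matrix, and $X^TO=W^TV_i^TO$. With probability $1-o(1/n)$, the least singular value of $X^TO$ is at least $d^{-C}$ and $\|W\|=\|X\|\le d$. On this event the least singular value of $V_i^TO$ is at least $d^{-C}$.

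Hence $V_i^TH(x)$ has a right inverse on $\mathcal U'$ of norm at most $d^C$. It fits the $k$ derivative labels without changing the value. This gives the right inverse required in Step 2 and completes the proof of Proposition 2. ∎
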